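# ANCHORCERT: NEAR-OPTIMAL ALIGNMENT TO EVERY GRAPH FROM MOSTLY WRONG ANCHORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transfer through a knowledge graph (KG) begins by anchoring each domain's variables to nodes of the graph. Existing recovery guarantees require essentially correct anchors, a random graph, or a search over all permutations. We remove all three requirements. Suppose each of $p$ anchors is correct with probability $\varepsilon$, say 1%, and is otherwise uniformly random. We give a polynomial-time algorithm, AnchorCert, for every typed, directed, weighted graph under bounded adversarial noise. With high probability, every label it returns is correct. Its abstentions are nearly optimal at every node of every graph: it competes with a procedure that has unlimited time and verified anchors, up to polylogarithmic factors in noise level and anchor density. For Gaussian data whose covariance is close to the graph, polylogarithmically many unlabeled samples locate every node with constant separation from the graph's symmetries. Any source model on those nodes then transfers exactly as under perfect anchoring. Under the learning-with-errors assumption, efficient near-optimal alignment is impossible without random anchors, even when an adversarially chosen 99% of the anchors are correct.

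## 1 INTRODUCTION

Two cohorts may measure the same biological system without sharing any variable names. If both can be aligned to a KG, a model of a modality observed only in the source can be evaluated in the target. GraphBridge (Anonymous, 2026) develops this idea and identifies uncertain data-to-graph alignment as a central difficulty.

Its theory resolves that difficulty by assumption. A margin condition on the anchor scores, Assumption F.1 of that paper, makes all anchors correct simultaneously, and the transport bounds are conditional on this event. Its experiments point to a very different regime, since most of the gain survives random reassignment of 70% of the anchors. This raises a basic question. When most anchors are wrong, which variables can still be placed on a given graph, and can they be placed efficiently?

We introduce **AnchorCert**, which answers both questions up to polylogarithmic factors when each node has one variable per domain. With weak random anchors, whatever can be identified can also be computed and certified. We impose no sparsity, eigengap, or generative model on the graph.

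**Contributions.** First, we prove that a polynomial-time algorithm is nearly optimal for each node of each graph under bounded noise (Theorem 4.1). Second, we treat sampling noise and obtain transport from a nearly optimal number of unlabeled samples (Theorem 4.2 and Corollary 4.3). Third, we show that the randomness of the anchors is computationally necessary (Proposition 4.4). The main tool is a structure theorem. Given weak anchors, the remaining approximate symmetries of any graph are captured by one explicit permutation group together with exchanges of small clusters.

**Relation to Existing Work.** Matching from partially correct seeds has been analyzed on correlated Erdős–Rényi graphs (Kazemi et al., 2015; Lubars and Srikant, 2018; Yu et al., 2021). For arbitrary covariances, Han et al. (2023) obtain minimax Frobenius rates by solving a quadratic assignment problem. General approximation schemes incur additive error proportional to $p^2$ and do not identify individual nodes (Arora et al., 2002; Dahan et al., 2026). We know of no earlier polynomial-time recovery guarantee for arbitrary noisy graphs with mostly wrong seeds. Section A discusses the ideas we build on.

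## 2 Problem Setup

**Learning Setting.** The KG has a node set $V$ of size $p\ge3$ and a relation matrix $B$. Entries lie in any metric space, whose distance we write as $|\cdot-\cdot|$. They may record weights, relation types, and, on the diagonal, node categories. Each entry stores both directions of a relation, so transposition preserves distances between entries.

A domain has $p$ variables, related to the nodes by an unknown bijection $\pi$. Its data yield a relation matrix $A$, such as a sample covariance. Write $(B^\pi)_{ij}=B_{\pi(i)\pi(j)}$, and let $\|A-B\|_\infty$ be the largest entrywise distance. We consider two noise models with known $\eta>0$.

- **Bounded noise.** $A$ is arbitrary subject to $\|A-B^\pi\|_\infty\le\eta$.
- **Sampling noise.** The matrices are real and symmetric, and $A=(B+N)^\pi$. Every row $N_u$ and deterministic vector $z$ satisfy $\mathbb P(|\langle N_u,z\rangle|>\eta\|z\|_2)\le p^{-7}$.

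The second model needs neither independent nor centered errors. Adding a deterministic KG error whose rows have norm at most $b$ increases $\eta$ by $b$.

Each variable $i$ has an anchor $a_i\in V$. With known probability $\varepsilon$, the anchor is *informative* and equals $\pi(i)$. Otherwise it is uniform on $V$. Anchors are independent of each other and of $A$. The learner is not told which are informative.

**Challenges.** First, a single anchor is usually wrong, so it cannot be imposed as a constraint. Second, the problem without noise or anchors already contains graph isomorphism. Third, approximate symmetries do not form a group, because errors accumulate under composition. Algebraic isomorphism methods therefore do not apply directly.

## 3 Method: AnchorCert

AnchorCert has three stages. Algorithm 1 summarizes them, and Section D defines every step.

**Stage 1: Shortlist nodes.** The anchors vote between pairs of candidate nodes. A surviving candidate has a row close to the true row outside a few columns. A list may still contain every node, as happens in a bounded-degree graph.

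**Stage 2: Certify small cells.** We mark a relation as exceptional when it differs from the relations among nodes with similar rows. After setting aside small, already identified groups of nodes, each node has few exceptional relations. A diffusion along these relations verifies a sparse set of anchors. Those anchors cut the large components into small cells whose variable sets are known exactly.

**Stage 3: Resolve symmetries.** Between two small cells, relations can be rounded to colors with little loss. This turns approximate matching into an exact group computation. The remaining variables lie in small clusters, which are compared directly.

> **Algorithm 1** AnchorCert
>
> **Input:** $A$, $B$, anchors, $\varepsilon$, $\eta$, failure probability $\gamma\in(0,1)$
>
> **Stage 1:** Compute candidate lists by pairwise votes (Step A).
>
> **Stage 2:** Verify a sparse set of anchors and certify small sets (Steps B–D).
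>
> **Stage 3:** Match cells and clusters to obtain sets $\mathcal C_i\subseteq V$ (Steps E–G).
>
> **return** label $v$ for variable $i$ if $\mathcal C_i=\{v\}$, and abstain otherwise

## 4 Theoretical Analysis

This section states the main results. Supporting statements are in Section E and proofs are in Section F.

**Notation and oracle objects.** Put
$$k=\left\lceil\frac{10^6\log p}{\varepsilon^2\gamma}\right\rceil,\qquad \Lambda=k^{C_0},$$
where $C_0$ is a sufficiently large absolute constant. A node $u$ is *found* if variable $\pi^{-1}(u)$, and no other, receives label $u$.

Our benchmark has unlimited time and may be designed for the particular $B$ and $u$. It sees $A$ and is told $\pi^{-1}(w)$ for each node $w$ independently with probability $\rho$. It outputs a variable $\hat\imath$. Its optimal error is
$$\operatorname{opt}_u(\rho,t)=\inf_{\hat\imath}\ \sup_{\pi,A:\ \|A-B^\pi\|_\infty\le t}\mathbb P\big(\hat\imath\ne\pi^{-1}(u)\big).$$
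This error is nonincreasing in $\rho$ and nondecreasing in $t$.

**Theorem 4.1 (Near-optimal anchoring on every graph).** *Under bounded noise, AnchorCert runs in time $p^{O(1)}\exp((\log k)^{O(1)})$ and has the following guarantees.*

*(i) With probability at least $1-\gamma$, simultaneously for all $i$,*
$$\pi(i)\in\mathcal C_i\subseteq\{g(\pi(i)):\ g\in\operatorname{Sym}(V),\ \|B^g-B\|_\infty\le\Lambda\eta\}.$$

*(ii) For every node $u$,*
$$\mathbb P(u\text{ is not found})\le 2\operatorname{opt}_u(\varepsilon/\Lambda,\ \Lambda\eta)+\gamma.$$

If $1/\varepsilon$ and $1/\gamma$ are at most polylogarithmic in $p$, the time is polynomial and $\Lambda$ is polylogarithmic. Verified anchors can simulate unverified ones, so every method has worst-case failure probability at least $\operatorname{opt}_u(\varepsilon,\eta)$. The same function thus bounds what is possible and what is efficiently achievable. Part (i) also tells the user which variables have been resolved.

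Sampling noise can be averaged over many weak relations, so it calls for a different measure of symmetry. Let $\operatorname{supp}g$ be the set of nodes moved by $g$. Define $\operatorname{def}(\mathrm{id})=0$ and
$$\operatorname{def}(g)=\max_{U:\,U\cap\operatorname{supp}g\neq\emptyset}\frac{\|(B^g-B)_{U\times U}\|_F}{\sqrt{|U\cap\operatorname{supp}g|}},\qquad \Delta_u=\min_{g:\,g(u)\ne u}\operatorname{def}(g).$$
The defect is at least $\|B^g-B\|_\infty$ and at least $\|B^g-B\|_F/\sqrt{|\operatorname{supp}g|}$.

**Theorem 4.2 (Anchoring under sampling noise).** *Under sampling noise, AnchorCert has the same running time. With probability at least $1-\gamma-p^{-2}$, simultaneously for all $i$,*
$$\pi(i)\in\mathcal C_i\subseteq\{g(\pi(i)):\operatorname{def}(g)\le\Lambda\eta\}.$$
*In particular, every node with $\Delta_u>\Lambda\eta$ is found.*

**Corollary 4.3 (Transport from few unlabeled samples).** *Let $0<\Delta\le1$. Suppose each of two domains has its own $\pi$, its own anchors, and $n$ independent samples from its own law $\mathcal N(0,\Sigma^\pi)$. Assume in each domain that*
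$$\|\Sigma\|_{\rm op}\le1,\qquad \max_u\|\Sigma_u-B_u\|_2\le\frac{\Delta}{4\Lambda},\qquad n\ge\frac{C_1\Lambda^2\log p}{\Delta^2},$$
*where $C_1$ is absolute. With probability at least $1-2\gamma-2p^{-2}$, every node with $\Delta_u\ge\Delta$ is found in both domains. On this event, any procedure that learns the source-only modality from those nodes and evaluates it in the target returns the same output as under perfect anchoring.*

The procedure may be nonlinear, and the alignment uses no target labels. Individual correlations may lie far below the entrywise sampling error. The sample size is minimax optimal up to the factor $\Lambda^2$ (Remark 1).

**Proposition 4.4 (Random anchors are necessary).** *Under the learning-with-errors assumption of Section F.10, there is $c>0$ with the following property. No polynomial-time algorithm recovers $\pi$ with probability $2/3$ on all inputs that satisfy $\|A-B^\pi\|_\infty\le p^{-c}$ and $\operatorname{opt}_u(0,1/8)=0$ for every $u$. This remains true given anchors that are correct on an adversarially chosen 99% of the variables.*

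Without random anchors, efficient methods therefore lose a polynomial factor in noise tolerance. With 1% accuracy, the loss is at most polylogarithmic.

## 5 Conclusion

Graph-mediated transfer does not require reliable anchors. Anchors that are occasionally right and otherwise random allow an efficient algorithm to certify nearly everything that unlimited computation could identify. Reducing the polylogarithmic loss and allowing several variables per node remain open.

## A Related Work

**Unreliable seeds and advice.** Step A adapts the witness counts of Lubars and Srikant (2018) and Yu et al. (2021) to arbitrary rows. On Erdős–Rényi graphs, those works allow smaller seed accuracy and sparser noisy graphs than our bounds do. Cohen-Addad et al. (2024) show that weak random advice helps with worst-case cut problems.

**Isomorphism.** Step E follows the tower-of-groups method for small color classes (Babai, 1979; Furst et al., 1980) and calls Babai's (2016) algorithm on small blocks. Our exceptional relations are a noise-stable analogue of the disparity graph of Anastos et al. (2024), who use random information to break such a graph into small pieces. The diffusion is the forest kernel of Chebotarev and Shamis (1997).

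**Robust asymmetry.** Normalizing the defect by the number of moved nodes follows Goldreich and Wigderson (2022). O'Donnell et al. (2014) prove conditional hardness of robust isomorphism under edge edits. Proposition 4.4 uses gadgets in the style of Cai et al. (1992).

## B Scope and Limitations

We assume one variable per node and independent, uniform anchor errors. The exponent $C_0$ is very large, so the results are asymptotic, and we report no experiments. Node-by-node optimality is proved for bounded noise, while the sampling result is optimal only in the minimax sense. The bounds are uninformative for edge flips in bounded-degree unweighted graphs, where the noise is as large as an edge. Running times count real arithmetic operations, including exponentials and distances between entries.

## C Notation and Population Setup

Rescale so that $\eta=1$. In proofs we identify variables with their true nodes, so that $\pi=\mathrm{id}$. The algorithm never uses this identification. A superscript $A$ means that a formula is evaluated on $A$ in place of $B$.

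**Parameters.** Set $\sigma=10^{-5}$, $K=k^4$, $D=k^{33}$, and $\theta(m)=1/(20m^3D^2)$. Then define, in order,
$$m_1=2k,\quad\theta_1=\theta(m_1),\quad q=\frac{\theta_1^2}{2k},\quad m_2=\frac kq,\quad\theta_2=\theta(m_2),$$
$$M=\frac{2m_2}{\theta_2},\quad r=M^5,\quad R=k^5r,\quad\Lambda_0=12M^2R.$$
These parameters and their reciprocals are at most $k^{O(1)}$. The choice of $k$ gives
$$p^4e^{-\varepsilon^2k/10}\le\gamma/100,\qquad 1/k\le10^{-6}\gamma.\tag{1}$$
Let $h(t)$ be $t$ clipped to $[0,1]$, and let $[t]_b$ be $t$ clipped to $[-b,b]$.

**Similar rows.** Put $J_{uv}=\{w:|B_{uw}-B_{vw}|>2\}$ and
$$d(x,y)=\min_{J\subseteq V}\Big\{\frac{|J|}k+\frac1r\max_{w\notin J}|B_{xw}-B_{yw}|\Big\},$$
with an empty maximum equal to zero. This is a pseudometric, computable by sorting. It satisfies
$$d(x,y)\le t\quad\Longrightarrow\quad\#\{w:|B_{xw}-B_{yw}|>rt\}\le kt.\tag{2}$$
Consider the graph $\{d\le2\}$ on $V$. Let $H$ be the union of its components with fewer than $K$ nodes, and put $O=V\setminus H$.

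**Exceptional relations.** Define probability measures $\mu_x(y)=e^{-d(x,y)}/Z_x$ on $V$ and the symmetric score
$$s(x,y)=\sum_{x',y'}\mu_x(x')\mu_y(y')\,h\Big(\frac{|B_{xy}-B_{x'y'}|}{R}-1\Big).$$
A node of $O$ is *large* if its component in the graph $\{s\ge3\sigma\}$ on $O$ has at least $m_2$ nodes. For $l=1,2$, let $L_l$ be the Laplacian on $O$ with weights $c_l=h(s/\sigma-l)$, and put
$$G_l=(I+4m_l^2L_l)^{-1}.$$

For $U\subseteq O$, let $\beta_U(w,u)$ be the maximum, over paths from $w$ to $u$ in $U$, of the smallest edge value of $\min(s,5\sigma)$. Set $\beta_U(w,w)=5\sigma$. Let $\tau(w)$ be the $m_2$-th largest value of $\beta_O(w,\cdot)$, or zero if $|O|<m_2$. Thus $w$ is large exactly when $\tau(w)\ge3\sigma$.

None of these objects depends on the anchors.

## D Step-by-Step Algorithm Definition

A node set $C$ is *certified* once the algorithm holds $\pi^{-1}(C)$. Boolean combinations of certified sets are certified. If a step meets an inconsistency, or a cell or cluster with more than $M$ elements, the algorithm abstains everywhere.

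### D.1 Step A: Candidate Lists

The list $\mathcal N_i$ contains every node $u$ that passes the following test against all $v\in V$.

*Bounded noise.* Put
$$Y=\#\{j:a_j\in J_{uv},\ |A_{ij}-B_{ua_j}|\le1\},\qquad \bar Y=\tfrac1p\#\{(j,w):w\in J_{uv},\ |A_{ij}-B_{uw}|\le1\}.$$
The test passes if $|J_{uv}|\le k$ or $Y\ge(1-\varepsilon)\bar Y+\varepsilon|J_{uv}|/2$.

*Sampling noise.* Put $z_w=[B_{vw}-B_{uw}]_1$, $\delta(u,v)=\|z\|_2$, $f_w(t)=z_w[t-B_{uw}]_2$, and $\kappa=8\sqrt{\log p}/\varepsilon$. The test passes if
$$\widehat Y:=\frac1\varepsilon\sum_j\Big(f_{a_j}(A_{ij})-\frac{1-\varepsilon}p\sum_wf_w(A_{ij})\Big)\le(1+\kappa)\delta(u,v)+\kappa^2.$$

Lists are *valid* if $\pi(i)\in\mathcal N_i$ and $|J_{\pi(i)v}|\le k$ for all $i$ and $v\in\mathcal N_i$. We call each such pair $\{\pi(i),v\}$ a *link*. For valid lists, every link has $d\le1+2/r\le2$.

### D.2 Step B: Coarse Components

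Assign variable $i$ to the component of $\{d\le2\}$ containing $\mathcal N_i$. For valid lists, this certifies $O$ and every component of $H$. Compute $s^A$, and then $G_l^A$, $\beta_O^A$, and $\tau^A$ on the variables assigned to $O$.

### D.3 Step C: Verified Seeds

Select each variable of $O$ independently with probability $q$. A selected variable $i$ becomes a *seed*, with label $a_i$, if some variable $j\ne i$ of $O$ satisfies
$$a_i,a_j\in O,\qquad G_1^A(i,j)\ge\theta_1/2,\qquad G_1(a_i,a_j)\ge\theta_1.$$
Seeds are *valid* if all their labels are correct and every large node $u$ has $G_2(u,w)\ge\theta_2$ for some seed label $w$.

### D.4 Step D: Certified Sets

To *cut* a function $f$ in $(a,b)$, let $t$ be the midpoint of a longest open subinterval containing no value of $f$. Pair the node set $\{f>t\}$ with the variable set $\{f^A>t\}$. Make the following cuts on $O$.

1. For each component $C$ of $H$, cut $f(u)=\max_{w,w'\in C}|B_{uw}-B_{uw'}|$ in $(2Kr,R)$.
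2. For each seed label $w$, cut $f(u)=G_2(w,u)$ in $(\theta_2/2,\theta_2)$.
3. For each nonempty set $C$ produced in 1 or 2, cut $f(u)=\max_{w\in C}\{\beta_O(w,u)-\tau(w)\}$ in $(0,2\sigma)$. Call the result $C^+$.

Let $P$ be the union of $H$ and all these sets, and put $F=V\setminus P$.

### D.5 Step E: Cells and Their Matchings

Partition $P$ by membership in the components of $H$ and the sets of Step D. Within each part, join variable $i$ to node $v$ if $v\in\mathcal N_i$. Each component of this bipartite graph pairs a set of variables with a set of nodes. We call it a *cell*.

The subroutine MATCH takes a collection of cells with at most $M$ elements on each side. For each ordered pair of cells, it collects the entries of the corresponding blocks of $A$ and $B$. It joins entries at distance at most $1$ and uses the resulting components as colors. It returns the cell-respecting bijections that preserve all colors.

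Let $\Phi$ be the output of MATCH on the cells of $P$.

### D.6 Step F: Remaining Clusters

For each variable $i$ of $F$, choose $t$ by cutting $\beta_F^A(i,\cdot)$ in $(4\sigma,5\sigma)$. Let $T$ be the set of variables $\{\beta_F^A(i,\cdot)>t\}$.

Consider each component $T'$ of the node graph $\{s>t\}$ on $F$ with $|T'|=|T|$. Join $j\in T$ to $v\in T'$ if $v\in\mathcal N_j$ and
$$|A_{jl}-B_{vw}|\le4MR+1\quad\text{whenever variable }l\text{ and node }w\text{ share a cell of }P.\tag{3}$$
Apply MATCH with the components of this bipartite graph as cells. Let $\mathcal C_i$ consist of all images of $i$ under the returned bijections, over all $T'$.

### D.7 Step G: Final Anchors and Abstention

Using fresh randomness, select each variable with probability $1/(kM)$. If a selected variable $j$ of $P$ has its anchor in its own cell, impose $\phi(j)=a_j$ on $\Phi$. For each variable $i$ of $P$, let $\mathcal C_i$ be its set of images under the remaining bijections.

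## E Finite-Sample Results

Lemmas E.2 and E.4 and Proposition E.6 assume $\|A-B^\pi\|_\infty\le1$.

**Lemma E.1 (Lists).** *Under bounded noise, the lists are valid with probability at least $1-\gamma/10$. Under sampling noise, with probability at least $1-p^{-2}$, we have $\|N\|_\infty\le1$, the lists are valid, and every link has $\delta\le\sqrt k$.*

**Lemma E.2 (Structure of exceptional relations).**

*(a) $\|s^A-s\|_\infty\le10/r$.*

*(b) If $s(x,y),s(x',y')\le5\sigma$ and $d(x,x'),d(y,y')\le2$, then $|B_{xy}-B_{x'y'}|\le4R$.*

*(c) Every $x\in O$ has at most $D$ nodes $y$ with $s(x,y)>\sigma/2$.*

**Lemma E.3 (Diffusion).** *Let $c$ be symmetric weights in $[0,1]$ with at most $D$ nonzero entries per row. Let $L$ be their Laplacian and $G=(I+4m^2L)^{-1}$. Then $G$ is symmetric and doubly stochastic. If the component of $u$ in $\{c=1\}$ has at least $m$ nodes, then at least $m$ nodes $w$ have $G(u,w)\ge\theta(m)$. For two such weight matrices, $\|G-G'\|_\infty\le16m^2D\|c-c'\|_\infty$.*

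By Lemma E.2(a,c), both $c_l$ and $c_l^A$ have at most $D$ nonzero entries per row. Since $m_2^2D\le M$ and $160/\sigma\le M$, the two lemmas give
$$\|s^A-s\|_\infty,\ \|G_1^A-G_1\|_\infty,\ \|G_2^A-G_2\|_\infty\le M^{-3}.\tag{4}$$
The same bound holds for $\beta_U$ and $\tau$, which are 1-Lipschitz in $s$.

**Lemma E.4 (Seeds).** *When run on the true set $\pi^{-1}(O)$, Step C returns valid seeds with probability at least $1-\gamma/10$.*

**Lemma E.5 (Matching).** *The output of MATCH is empty or a coset of a permutation group. It contains every cell-respecting $\phi$ with $\|A-B^\phi\|_\infty\le1$, and its members satisfy $\|A-B^\phi\|_\infty\le2M^2$. Here the norms are taken on the given cells. Generators and a coset representative are computable in time $p^{O(1)}\exp((\log M)^{O(1)})$.*

Call $g\in\operatorname{Sym}(V)$ *admissible* if $\|B^g-B\|_\infty\le\Lambda_0$ and every $x$ is joined to $g(x)$ by at most $2M$ links.

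**Proposition E.6 (Structure of the remaining symmetries).** *Given any valid lists and valid seeds, the deterministic Steps B and D–F certify $P$ and its cells, and the following hold.*

*(a) $\Phi$ contains the restriction of $\pi$. The maps $\phi\circ\pi^{-1}$ for $\phi\in\Phi$, extended by the identity on $F$, form a group of admissible permutations.*

*(b) If $\pi(i)\in F$, then $\pi(i)\in\mathcal C_i$. Each $v\in\mathcal C_i$ equals $g(\pi(i))$ for some $g$ that moves at most $2M$ nodes and generates a group of admissible permutations.*

Finally, let $S$ contain each node independently with probability $\rho$, and define
$$\alpha_u(\rho,t)=\mathbb P\big(\exists g:\ g\text{ fixes }S\text{ pointwise},\ g(u)\ne u,\ \|B^g-B\|_\infty\le t\big).$$

**Lemma E.7 (Ambiguity forces error).** *Define $k',M',\Lambda_0'$ with $\rho$ in place of $\varepsilon$, and put $\rho'=\rho/(2k'M')$. For every $B$, $u$, and $t>0$,*
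$$\alpha_u(\rho,t)\le2\operatorname{opt}_u(\rho',\Lambda_0't)+\gamma/10.$$

## F Proofs of Main Results

### F.1 Proof of Lemma E.1

**Bounded noise.** Fix $i,u,v$ with $|J_{uv}|>k$. The count $Y$ is a sum of independent indicators, and
$$\mathbb EY=(1-\varepsilon)\bar Y+\varepsilon\,\#\{w\in J_{uv}:|A_{iw}-B_{uw}|\le1\}\le|J_{uv}|.$$
The last count equals $|J_{uv}|$ when $u=i$, and zero when $v=i$. Bernstein's inequality gives
$$\mathbb P\big(|Y-\mathbb EY|\ge\varepsilon|J_{uv}|/2\big)\le2e^{-\varepsilon^2k/10}.$$
By (1), no triple has such a deviation, except with probability $\gamma/10$. Then $u=i$ passes every test, while any $u$ with $|J_{ui}|>k$ fails against $v=i$.

**Sampling noise.** Condition on $A$, and write $\delta=\delta(u,v)$. Then $\mathbb E\widehat Y=\sum_wz_w[A_{iw}-B_{uw}]_2$. Since $\sum_j\mathbb P(a_j=w)=1$, the terms $f_{a_j}(A_{ij})$ have total variance at most $4\delta^2$. Each is bounded by $2$ in absolute value. Bernstein's inequality gives
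$$|\widehat Y-\mathbb E\widehat Y|\le\kappa\delta+\kappa^2$$
except with probability $2p^{-7}$.

We also require $\|N\|_\infty\le1$ and $|\langle[B_v-B_i]_1,N_i\rangle|\le\delta(i,v)$ for all $i,v$. The total failure probability is at most $2p^{-4}+2p^{-5}\le p^{-2}$.

If $u=i$, then $\mathbb E\widehat Y=\langle z,N_i\rangle\le\delta$, so the test passes. If $v=i$, then
$$z_w[B_{iw}-B_{uw}+N_{iw}]_2\ge z_w(z_w+N_{iw}).$$
Indeed, equality holds when $|B_{iw}-B_{uw}|\le1$, and the other case follows from monotonicity of clipping. Hence $\mathbb E\widehat Y\ge\delta^2-\delta$. Passing the test forces $\delta^2\le2(1+\kappa)\delta+2\kappa^2$, so $\delta\le4\kappa\le\sqrt k$. Finally, $|J_{ui}|\le\delta^2\le k$. □

### F.2 Proof of Lemma E.2

We first record three properties of $\mu$.

Since $Z_x\ge1$, the mean of $d(x,\cdot)$ under $\mu_x$ is at most the entropy of $\mu_x$, which is at most $\log p\le k$. Therefore
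$$\mu_x\{y:d(x,y)>k^2\}\le1/k.\tag{5}$$
The triangle inequality gives $Z_{x'}\le e^{d(x,x')}Z_x$, and hence
$$\mu_x\le e^{2d(x,x')}\mu_{x'}.\tag{6}$$
If $\mu_y(w)\ge a$, then $e^{-d(y,w)}\ge a$ and $Z_w\le e^{d(y,w)}Z_y\le1/a$. Each such $y$ contributes at least $a$ to $Z_w$, so
$$\#\{y:\mu_y(w)\ge a\}\le a^{-2}.\tag{7}$$

**(a)** We have $|d^A-d|\le2/r$. The product measures in $s^A$ and $s$ thus differ by a factor of at most $e^{8/r}$. Their integrands differ by at most $2/R$. The total error is at most $e^{8/r}-1+2/R\le10/r$.

**(b)** Draw $(a,b)$ from $\mu_x\otimes\mu_y$. The event $|B_{xy}-B_{ab}|\ge2R$ has probability at most $5\sigma$. By (6), the event $|B_{x'y'}-B_{ab}|\ge2R$ has probability at most $5e^8\sigma$. These probabilities sum to less than one, so some $B_{ab}$ is within $2R$ of both entries.

**(c)** Since $x\in O$, there is a set $X$ of $K$ nodes within $d$-distance $2K$ of $x$. Let $J$ contain each column $w$ that satisfies either of the following:

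- $|B_{xw}-B_{zw}|>2Kr$ for some $z\in X$;
- $\mu_x\{x':d(x,x')\le k^2,\ |B_{xw}-B_{x'w}|>k^2r\}>1/k$.

By (2), at most $2K^2k$ columns satisfy the first condition. The masses in the second condition sum over $w$ to at most $k^3$, so at most $k^4$ columns satisfy it. Thus $|J|\le k^{10}$.

If $\mu_y(J)>1/k$, some $w\in J$ has $\mu_y(w)\ge k^{-11}$. By (7), there are at most $k^{32}$ such $y$. Consequently, all but $D$ nodes $y$ satisfy $y\notin J$ and $\mu_y(J)\le1/k$.

Fix such a $y$, and draw $(x',y')$ from $\mu_x\otimes\mu_y$. By (5) and the definition of $J$, with probability at least $1-4/k$,
$$y'\notin J,\qquad d(y,y')\le k^2,\qquad|B_{xy'}-B_{x'y'}|\le k^2r.$$
Columns $y$ and $y'$ then differ by more than $k^2r$ in at most $k^3<K$ rows. Choose $z\in X$ outside those rows. Along the chain
$$B_{xy},\quad B_{zy},\quad B_{zy'},\quad B_{xy'},\quad B_{x'y'},$$
the distances sum to at most $4Kr+2k^2r\le R$. The integrand defining $s(x,y)$ therefore vanishes, and $s(x,y)\le4/k\le\sigma/2$. □

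### F.3 Proof of Lemma E.3

Write $\lambda=4m^2$ and $\theta=\theta(m)$. The matrix $I+\lambda L$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse is therefore nonnegative. Symmetry and $L\mathbf1=0$ give double stochasticity. The stability bound follows from $G-G'=\lambda G(L'-L)G'$, because the absolute row sums of $L'-L$ are at most $4D\|c-c'\|_\infty$.

Put $g=Ge_u$. Summing the equations $(I+\lambda L)g=e_u$ over a set $U$ gives
$$\sum_{x\in U}g_x+\lambda\sum_{x\in U,\,y\notin U}c_{xy}(g_x-g_y)=\mathbf1\{u\in U\}.\tag{8}$$
Singletons in (8) show that $g$ is maximized at $u$ and that $g_u\ge1/(1+\lambda D)\ge\theta$. Superlevel sets show that $|g_x-g_y|\le1/\lambda$ whenever $c_{xy}=1$.

Suppose $U=\{g\ge\theta\}$ has fewer than $m$ nodes. A path of at most $m$ unit-weight edges leads from $u$ out of $U$, so $g_u\le\theta+m/\lambda$. The first term of (8) is thus at most $m\theta+m^2/\lambda\le3/10$.

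For $y\notin U$, the equation at $y$ gives $\lambda\sum_xc_{xy}g_x\le(1+\lambda D)\theta\le5m^2D\theta$. At most $mD$ such nodes are adjacent to $U$. The second term of (8) is therefore at most $5m^3D^2\theta=1/4$. Since $u\in U$, the two terms must sum to one, a contradiction. □

### F.4 Proof of Lemma E.4

Fix $i$ and condition on the other anchors. By double stochasticity, at most $2/\theta_1$ variables $j$ qualify in Step C, and each permits at most $1/\theta_1$ values of $a_i$. Thus $i$ becomes a wrong seed with probability at most $2q/(\theta_1^2p)=1/(kp)$. All seeds are correct except with probability $1/k$.

Consider a node $w$ whose component in $\{c_1=1\}$ has at least $m_1$ nodes. Lemma E.3 gives at least $k$ nodes $j\ne w$ with $G_1(w,j)\ge\theta_1$. One of them is informative except with probability $e^{-\varepsilon k}$. In that case, (4) shows that $w$ becomes a seed whenever it is selected and informative.

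For a large node $u$, Lemma E.3 gives $m_2$ nodes $w$ with $G_2(u,w)\ge\theta_2$. One of them is selected and informative except with probability $e^{-\varepsilon qm_2}=e^{-\varepsilon k}$. Since $G_2(u,w)>0$, this node is connected to $u$ in $\{c_2>0\}\subseteq\{c_1=1\}$. The preceding paragraph applies to it, so it is a seed.

The total failure probability is at most $1/k+2pe^{-\varepsilon k}\le\gamma/10$. □

### F.5 Proof of Lemma E.5

Each color contains at most $2M^2$ entries, connected by steps of length at most one. This proves both error assertions.

For the computation, we use the string isomorphism theorem of Babai (2016). Given generators of a permutation group on $n$ points and two colorings of those points, it computes the elements carrying one coloring to the other in time $\exp((\log n)^{O(1)})$. The result is empty or a coset. We also use the standard polynomial-time algorithms for orbits, pointwise stabilizers, small generating sets, and preimages under permutation actions (Seress, 2003).

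If some cell has sides of unequal size, return the empty set. Otherwise start with the coset of all cell-respecting bijections, and process the ordered pairs of cells in turn. The current group acts on the at most $M^2$ positions of the corresponding block. Solve string isomorphism for this action and take the preimage of the result. After at most $p^2$ steps, exactly the color-preserving bijections remain. □

### F.6 Proof of Proposition E.6

**The cuts are correct.** Suppose at most $M$ values of $f$ exceed $a$, and
$$\|f-f^A\|_\infty<\frac{b-a}{2M+2}.\tag{9}$$
The interval chosen by the cut has length at least $(b-a)/(M+1)$, so $\{f>t\}=\{f^A>t\}$.

In cut 1, apply (2) along a spanning tree of $C$ in $\{d\le2\}$. At most $2kK\le2/\theta_2$ nodes have $f>2Kr$. Also $\|f-f^A\|_\infty\le2$ and $R-2Kr\ge M^5$, so (9) holds.

In cut 2, at most $2/\theta_2$ values exceed $\theta_2/2$. In cut 3, at most $|C|m_2\le M$ values are positive. In both cases the interval has length at least $1/M$, and (4) bounds the error by $2M^{-3}$. So (9) holds again. All sets of Step D are therefore certified and have at most $M$ nodes.

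**The set $P$ is separated from $F$.** By validity of the seeds, cut 2 places every large node in $P$. We claim that
$$s(u,w)<5\sigma\qquad(u\in F,\ w\in P\cap O).\tag{10}$$
Suppose $s(u,w)\ge5\sigma$. If $w$ is large, so is $u$, a contradiction. If $w$ is not large, it belongs to some $C^+$: a non-large member of $C$ has $f(w)\ge5\sigma-\tau(w)>2\sigma$ in cut 3. But $s(u,w)\ge5\sigma$ implies $\beta_O(x,u)\ge\beta_O(x,w)$ for all $x$. Hence $u\in C^+$, again a contradiction.

The bipartite graphs of Step E contain the true matching. Each cell therefore pairs a node set with its true variables, has at most $M$ nodes, and is connected by links. We obtain
$$|B_{uw}-B_{uw'}|\le4MR\qquad(u\in F,\ w,w'\text{ in one cell of }P).\tag{11}$$
For a cell in $H$, this follows from cut 1. For a cell in $O$, apply (10) and Lemma E.2(b) along a path of links in the cell.

**Part (a).** By Lemma E.5, $\Phi$ contains the identity, so it is a group. Extend a member by the identity on $F$. It changes entries of $B$ within $P$ by at most $2M^2+1$. By (11), it changes entries between $P$ and $F$ by at most $4MR$. It moves each node within its cell, so it is admissible.

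**Part (b): the truth is retained.** Let $i\in F$. Since $i$ is not large, (4) shows that fewer than $m_2$ values of $\beta_F^A(i,\cdot)$ exceed $4\sigma$. The argument for (9) applies with $A$ and $B$ exchanged. Hence $T$ is exactly the component of $i$ in $\{s>t\}$ on $F$, and $|T|<m_2\le M$. Every $T'$ considered in Step F equals $T$ or is disjoint from it.

When $T'=T$, inequality (11) shows that each pair $(j,j)$ satisfies (3). The output of MATCH then contains the identity and is a group. In particular, $i\in\mathcal C_i$.

**Part (b): each match is a symmetry.** Let $\phi:T\to T'$ be a returned bijection, and put $U=T\cup T'$. Define $g=\phi$ on $T$. If $T'\ne T$, also define $g=\phi^{-1}$ on $T'$. Let $g$ fix all other nodes.

Each $x\in U$ is joined to $g(x)$ by a path in the bipartite graph of Step F. This path has odd length less than $2M$, and its edges are links. Up to transposition, four cases bound $|B_{g(x)g(y)}-B_{xy}|$.

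1. *Both nodes lie in $T$, or both in $T'$.* Lemma E.5 gives $2M^2+1$.
2. *$x\in U$ and $y\in P$.* By (3) with $l=w=y$, each edge of the path changes the entry in column $y$ by at most $4MR+2$. The total is at most $2M(4MR+2)$.
3. *$x\in U$ and $y\in F\setminus U$.* Every $z\in U$ has $s(z,y)\le t<5\sigma$. Lemma E.2(b) along the path gives $8MR$.
4. *$x\in T$, $y\in T'$, and $T\ne T'$.* Both paths have odd length. Make their lengths equal by going back and forth along the last edge of the shorter one, and traverse them simultaneously. The two current nodes always lie in different components, so their score is at most $t$. Lemma E.2(b) again gives $8MR$.

All four bounds are at most $\Lambda_0$, so $g$ is admissible. If $T'\ne T$, it is an involution. If $T'=T$, its powers are also returned by MATCH. In both cases it generates a group of admissible permutations. □

### F.7 Proof of Lemma E.7

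Rescale so that $t=1$, and use the primed parameters throughout.

**A lower bound from a group.** Let $\Gamma$ be a fixed group whose members satisfy $\|B^g-B\|_\infty\le\Lambda_0'$. Let $S_2$ be a random node set of density $\rho'$. Draw $\pi$ uniformly from $\Gamma$, present $A=B$, and reveal $\pi^{-1}$ on $S_2$.

Given this information, $\pi^{-1}$ is uniform on a coset of the pointwise stabilizer of $S_2$. If that stabilizer moves $u$, then $\pi^{-1}(u)$ is uniform on at least two values. Hence
$$\mathbb P(\text{some }g\in\Gamma\text{ fixes }S_2\text{ pointwise and moves }u)\le2\operatorname{opt}_u(\rho',\Lambda_0').\tag{12}$$

**Constructing the group.** Draw $S_1$ with density $\rho/2$, independently of $S_2$. Couple the sets so that $S_1\cup S_2\subseteq S$. Run Steps B and D–F on $A=B$, using the lists
$$\mathcal N_i=\{v:|B_{iw}-B_{vw}|\le1\text{ for all }w\in S_1\}.$$
Use $S_1\cap O$ as seeds, each labeled by itself. This run depends only on $S_1$.

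Except with probability $2p^2e^{-\rho k'/2}\le\gamma/100$, the set $S_1$ meets every $J_{xy}$ of size greater than $k'$. By Lemma E.3, the same bound covers its meeting $\{w:G_2(x,w)\ge\theta_2\}$ for every large $x$. Work on this event.

The lists and seeds are then valid for *every* true alignment $g$ that fixes $S_1$ pointwise and satisfies $\|B^g-B\|_\infty\le1$. Indeed, $g(i)\in\mathcal N_i$. For any $v\in\mathcal N_i$, the set $J_{g(i)v}$ misses $S_1$ and so has size at most $k'$. The seeds are correct because $g$ fixes them. Proposition E.6 thus applies to this one run both with truth $g$ and with truth $\mathrm{id}$. In particular, $g^{-1}(P)=P$.

Choose $\Gamma$ from the run, with truth $\mathrm{id}$, as follows. If $u\in P$, take the group in Proposition E.6(a). If $u\in F$ and $\mathcal C_u\ne\{u\}$, take the group generated by one permutation $g_0$ from part (b) that moves $u$. Otherwise take the trivial group. This choice is independent of $S_2$.

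Now suppose $g$ witnesses the event defining $\alpha_u(\rho,1)$. If $u\in P$, then $g|_P\in\Phi$, and its extension by the identity fixes $S_2$ and moves $u$. If $u\in F$, then $g(u)\in\mathcal C_u$, so $g_0$ exists. The probability that $g_0$ exists and moves a node of $S_2$ is at most $2M'\rho'\le1/k'$.

Applying (12) conditionally on $S_1$ gives
$$\alpha_u(\rho,1)\le2\operatorname{opt}_u(\rho',\Lambda_0')+\gamma/100+1/k'.\qquad\square$$

### F.8 Proof of Theorem 4.1

There are at most $p^2+1$ calls to MATCH. All other operations, including the stabilizer and orbit computations in Step G, take polynomial time.

**Part (i).** By Lemmas E.1 and E.4, the lists and seeds are valid except with probability $\gamma/5$. It remains to bound the probability that Step G imposes a wrong constraint. The cells depend on the anchors, so we use a bound that holds independently of them.

We show that the cell of each $i\in P$ lies in a set $E_i$ that does not depend on $a_i$ whenever $a_i\neq i$, and that $|E_i|\le M$. Consider Steps C and D run on the true set $O$ and the true components of $H$. These steps do not use the lists. Let $W_i$ be the set of seeds that would be obtained if $a_i$ were deleted. The actual seed set contains $W_i$. Its other members are $i$ itself, or variables $j$ accepted with $i$ as their witness.

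Call $i$ a *false witness* if $a_i\ne i$ and some selected $j$ with $a_j=j$ satisfies $G_1^A(j,i)\ge\theta_1/2$ and $G_1(j,a_i)\ge\theta_1$. There are at most $2/\theta_1$ choices of $j$, and each permits at most $1/\theta_1$ values of $a_i$. Hence a false witness exists with probability at most $2q/\theta_1^2=1/k$.

Suppose all seeds are correct and there is no false witness. For every $i$ with $a_i\ne i$, the seed set then equals $W_i$. Define $E_i$ to be the first set containing $i$, in a fixed order, among the components of $H$ and the node sets that Step D produces from $W_i$. Let $E_i$ be empty if there is none. Then $E_i$ is independent of $a_i$ and has at most $M$ nodes. On the event just described, it contains the cell of $i$ whenever $a_i\ne i$ and $i\in P$.

The probability that some variable selected in Step G has $a_i\in E_i\setminus\{i\}$ is at most
$$p\cdot\frac1{kM}\cdot\frac Mp=\frac1k.$$
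Let $\mathcal E$ be the event that the lists and seeds are valid and no wrong constraint is imposed. We have shown that $\mathbb P(\mathcal E^c)\le\gamma/5+2/k\le0.3\gamma$. On $\mathcal E$, Proposition E.6 gives (i).

**Part (ii).** Let $S$ be the set of variables that are informative and selected in Step G. It contains each node independently with probability $\rho=\varepsilon/(kM)$. Suppose $\mathcal E$ holds and $u$ is not found. Then $\mathcal C_u$ contains a node other than $u$.

If $u\in P$, some admissible permutation moves $u$, satisfies all imposed constraints, and fixes $F$. It therefore fixes $S$ pointwise.

If $u\in F$, Proposition E.6(b) supplies an admissible permutation that moves $u$ and at most $2M$ nodes. It can be chosen before the selections in Step G, so it fixes $S$ except with probability $2/k$. Thus
$$\mathbb P(u\text{ is not found})\le\alpha_u(\rho,\Lambda_0)+0.3\gamma+2/k\le2\operatorname{opt}_u(\rho',\Lambda_0'\Lambda_0)+\gamma,$$
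by Lemma E.7. Since $k'\le k^{O(1)}$, a sufficiently large $C_0$ gives $\rho'\ge\varepsilon/\Lambda$ and $\Lambda_0'\Lambda_0\le\Lambda$. Monotonicity of $\operatorname{opt}_u$ completes the proof. □

### F.9 Proofs of Theorem 4.2 and Corollary 4.3

Use the sampling part of Lemma E.1. The bounds for seeds and constraints in Section F.8 hold conditionally on any $A$ with $\|N\|_\infty\le1$. Except with probability $\gamma+p^{-2}$, every $\mathcal C_i$ therefore contains $i$ and consists of images of $i$ under admissible permutations.

Let $g$ be admissible. Since $\delta$ is a pseudometric, $\delta(x,g(x))\le2M\sqrt k$. Since $\|B^g-B\|_\infty\le\Lambda_0$,
$$|B_{g(x)g(y)}-B_{xy}|\le\Lambda_0\big|[B_{g(x)g(y)}-B_{xg(y)}]_1\big|+\Lambda_0\big|[B_{xg(y)}-B_{xy}]_1\big|.$$
The squares of the first term sum over $y$ to $\Lambda_0^2\delta(x,g(x))^2$, which vanishes if $g(x)=x$. The same holds for the second term with $x$ and $y$ exchanged. Consequently, for every $U$,
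$$\|(B^g-B)_{U\times U}\|_F\le4M\Lambda_0\sqrt k\,\sqrt{|U\cap\operatorname{supp}g|}.$$
Thus $\operatorname{def}(g)\le\Lambda$, proving the theorem.

For the corollary, let $A$ be the sample covariance. For a unit vector $z$, the quantity $\langle A_u-\Sigma_u,z\rangle$ averages $n$ independent centered products of Gaussians with variance at most one. Bernstein's inequality bounds it by $O(\sqrt{\log p/n})$, except with probability $p^{-7}$. The sampling model therefore holds with $\eta=\Delta/(2\Lambda)$ when $C_1$ is large. Apply the theorem to both domains. The downstream procedure then receives the same inputs as under perfect anchoring. □

### F.10 Proof of Proposition 4.4

We assume the following form of learning with errors (Regev, 2009). Let $Q\in[n^3,2n^3]$ be prime, and let $x,z_1,\dots,z_{n^2}$ be independent and uniform in $\mathbb Z_Q^n$. Put $b_t=\langle z_t,x\rangle+e_t$, where the $e_t$ are independent rounded Gaussians of standard deviation $n$. No polynomial-time algorithm recovers $x$ from the pairs $(z_t,b_t)$ with probability $1/2$ for all large $n$.

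Let $|\cdot|_Q$ denote distance to zero modulo $Q$. With probability $1-o(1)$, all $|e_t|\le n^2$. Also, except with probability $Q^n(2/3)^{n^2}=o(1)$, every $x'\ne0$ has $|\langle z_t,x'\rangle|_Q>Q/4$ for some $t$.

Take a polynomial-size circuit of binary additions that computes the forms $\langle z_t,\cdot\rangle$ on distinct output wires. Build a typed graph as follows.

- For each wire $\omega$, create nodes $(\omega,a)$ for $a\in\mathbb Z_Q$, with directed edges from $a$ to $a+1$.
- For each gate $\omega''=\omega+\omega'$ and each pair $(a,b)$, create a node with edges of three different types to $(\omega,a)$, $(\omega',b)$, and $(\omega'',a+b)$.
- Give each node its wire or gate as its category. Entries with different categories or sets of edge types are at distance one.
- On output wire $t$, give node $a$ the real attribute $|a|_Q/Q$ in $B$ and $|a+b_t|_Q/Q$ in $A$.

A permutation preserving types and categories shifts each wire, and the gates force these shifts to add. It is therefore the map $g_{x'}$ that shifts each wire by its value on some input $x'$.

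For $\pi=g_x$ we have $\|A-B^\pi\|_\infty\le1/n$. Every $g\ne\mathrm{id}$ has $\|B^g-B\|_\infty>1/4$, as is seen for $g_{x'}$ at $a=0$ on a suitable output wire. Exhaustive search thus recovers the alignment under any noise of size $1/8$. The graph has $p=n^{O(1)}$ nodes, and $\pi$ reveals $x$. This proves the first claim.

For the second, add $99p$ isolated nodes with distinct categories. Anchor these correctly, and anchor all other variables to one fixed node. These anchors can be generated without knowing $x$. □

## G Remarks

**Remark 1 (Necessary sample size).** Let $\varepsilon,\Delta\le1/2$ and $\Sigma=B=\operatorname{diag}(\frac12+\Delta,\frac12,\dots,\frac12)$, so that $\Delta_1\ge\Delta$. Draw $\pi$ uniformly and reveal which anchors are informative. With probability at least $1/2-o(1)$, the variable of node 1 is then uniform among at least $p/3$ uninformative variables. Each hypothesis has Kullback–Leibler divergence at most $n\Delta^2$ from $\mathcal N(0,I/2)^{\otimes n}$. By Fano's inequality, every method misses node 1 with probability at least $1/3$ when $n\le c\log p/\Delta^2$, for a small absolute $c$ and large $p$.

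**Remark 2 (Exact isomorphism).** For an unweighted graph observed without noise, take $\eta<1/\Lambda$. Theorem 4.1(i) places every variable in its true automorphism orbit. In particular, anchors of any constant accuracy recover the isomorphism between two copies of any asymmetric graph in polynomial time.
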